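\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{sectsty}
\sectionfont{\fontsize{12}{15}\selectfont}
\subsectionfont{\fontsize{12}{15}\selectfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\RR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\expit}{\operatorname{expit}}

\begin{document}

{\centering{\large\bf ROC curve analysis with non-ignorable missing disease status
and many covariates: the exact dimension limit under finite moments}\par}

\bigskip\hrule
{\small
\begin{quotation}\noindent
Hu, Yu and Li (2024) obtained root-$n$ normal estimators of the receiver operating
characteristic (ROC) curve and the area under it (AUC) when disease status is missing
non-ignorably, the disease and verification models are logistic, and the number $d$ of
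regressors is fixed. We determine how large $d$ may be. The regressors have an unknown
distribution with $q>2$ bounded moments in every direction, and no sparsity is assumed.
We construct estimators that are asymptotically normal and efficient whenever
$d=o(n^{1-1/q}\log n)$. When this condition fails, no estimator has a centered root-$n$
normal limit throughout the model. More generally, for $d\le n^{1-\gamma}$ with any fixed
$\gamma>0$, the minimax rate is $n^{-1/2}+\{d/(n\log n)\}^{q/2}$, although every model
coefficient remains root-$n$ estimable. For fixed $d$, our asymptotic variances never
exceed those of Hu, Yu and Li, and can be strictly smaller.
\end{quotation}}
\hrule\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

The accuracy of a biomarker is usually described by comparing its distribution function
$F_0$ among healthy subjects with its distribution function $F_1$ among diseased subjects.
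The standard summaries are the ROC curve and the AUC,
\[
ROC(s)=1-F_1\big(F_0^{-1}(1-s)\big),\qquad AUC=\int F_0\,dF_1 .
\]

Often only some of the subjects receive the gold standard test, and the chance of receiving
it depends on the disease status itself. \citet{LZ} and \citet{YKP} corrected the resulting
bias through regression models for disease and verification, the latter with an
instrumental variable. \citet{HYL} showed that logistic models make the instrument
unnecessary. Their main result, Theorem~2 there, says that plug-in estimators of the AUC and
of $ROC(s)$ based on maximum likelihood are root-$n$ normal. Related results on
identification and efficiency under non-ignorable missingness are due to \citet{MK},
\citet{LLQ} and \citet{BCMI}.

That theorem leaves two questions open. First, the number $d$ of regressors is fixed, as it
is in all the work just cited. Verification may depend on a long medical record, some of
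whose entries are heavy tailed, so it matters how many covariates a sample of size $n$ can
support under a moment condition. Second, the theorem does not say whether its variances are
the smallest possible.

General theory does not settle the first question. Plug-in estimators typically have a bias
of order $d/n$, and so need $d=o(n^{1/2})$ \citep{Por,Lin}. \citet{Lin} showed that the
jackknife reaches nearly $n^{2/3}$ under exponential tail conditions. For functionals of
smoothness $m$, higher-order corrections reach the exponent $1-1/m$ \citep{KL,CK}. For
linear regression coefficients, \citet{CK} reach $d\log^2n=o(n)$ with only four moments.
Logistic links are analytic, so one might expect a similar range here. This turns out to be
false for the ROC curve and the AUC.

We prove three results for regressors with $q>2$ bounded moments. First, we construct
estimators of the AUC and the ROC curve that are root-$n$ normal whenever
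\begin{equation}\label{threshold}
d=o\big(n^{1-1/q}\log n\big).
\end{equation}
Second, we show that \eqref{threshold}, including its logarithm, is necessary for every
estimator, and we find the minimax rate beyond it. Third, we show that our variances are the
efficiency bounds, and we compute the gain over \citet{HYL} for fixed $d$.

Several of our tools are borrowed. Unbiased estimation of Taylor terms from independent
observations or blocks appears in \citet{Rob} and \citet{KL}, and rotation of subsamples in
\citet{Sch}. Gaining a logarithm through an approximation of growing degree goes back to
\citet{LNS}; see also \citet{CL} and \citet{WY}. The lower bound combines a hidden
non-Gaussian direction, as in \citet{DKS}, with the high-frequency perturbations used in
deconvolution \citep{CH}.

Section~\ref{method} describes the model and the estimators, Section~\ref{asymptotic} states
the theorems, and Section~\ref{conclude} concludes. The conditions are listed in the
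Appendix, and all proofs are in the supplementary material that follows it.

\section{Proposed method}\label{method}

\subsection{Model setup}

Let $Y\in\{0,1\}$ be the disease status, $R\in\{0,1\}$ the verification indicator, $X$ the
biomarker and $V$ the covariates. Put $Z=(1,X,V^T)^T\in\RR^d$. We observe $n$ independent
copies of $W=(Z,R,RY)$. The models are those of \citet{HYL}:
\begin{equation}\label{models}
P(Y=1\mid Z,R=1)=\frac1{1+\exp(\mu^TZ)},\qquad
P(R=1\mid Z,Y)=\frac1{1+\exp(\psi^TZ+\beta Y)} .
\end{equation}
The distribution of $Z$ is unknown. This distribution, the dimension $d$, and the true value
$\eta_0$ of $\eta=(\mu^T,\psi^T,\beta)^T$ may all depend on $n$.

Let $D_z$ be the $3\times(2d+1)$ matrix with $D_z\eta=(\mu^Tz,\psi^Tz,\beta)^T$, and write
$t=(u,h,\beta)^T$ for this vector. Given $Z$, the probabilities of
$(R,Y)=(1,1),(1,0),(0,1),(0,0)$ are proportional to $1,e^u,e^{h+\beta},e^{u+h}$. Let
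$\Sigma(t)$ be the sum of these four numbers. Then $P(Y=1\mid Z)=m(D_Z\eta)$, and the
log-likelihood of one subject is $\ell(W;D_Z\eta)$, where
\begin{align*}
m(t)&=(1+e^{h+\beta})/\Sigma(t),\\
\ell(W;t)&=R(1-Y)u+(1-R)\{h+\log(e^\beta+e^u)\}-\log\Sigma(t).
\end{align*}
Each derivative of $m$ or $\ell$ in $t$ of positive order is bounded on $\RR^3$. The score
is $S(W;\eta)=D_Z^T\nabla\ell(W;D_Z\eta)$. We write $S=S(W;\eta_0)$ and $J=E(SS^T)$.

Throughout, $|\cdot|$ is the Euclidean or operator norm, $\|\cdot\|_r$ is the $L_r$ norm, and
$\expit(x)=1/(1+e^{-x})$. For a function $f$ of $W$, $P_nf$ is its sample mean and $P_Bf$ is
its mean over a subsample $B$. Its integral over a new $W$, with the data held fixed, is $Pf$.

\subsection{Identifiability of model parameters}

The observed data determine $\mu^TZ$ and $\psi^TZ+\log(e^\beta+e^{\mu^TZ})$. Hence $\beta$
is identified when a change in the logarithm cannot be absorbed by a linear function of $Z$.
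Condition C3 requires this uniformly in $n$.

\begin{proposition}\label{ident}
Suppose Conditions C1 and C2 hold.
\begin{itemize}
\item[(a)] Under C3, there is $c=c(q,L,M)>0$ such that the eigenvalues of $J$ are at least $c$
and
$E\{\ell(W;D_Z\eta_0)-\ell(W;D_Z\eta)\}\ge c|\eta-\eta_0|^2$ for all $|\eta|\le M$.
\item[(b)] Suppose the coefficient of $X$ in the disease model satisfies $|\mu_2|\ge1/L$, and
$X$ has a conditional density given $V$ that is bounded by $L$. Then C3 holds with a
constant that depends only on $L$ and $M$.
\item[(c)] For a fixed distribution at which $\eta$ is identifiable and $J$ is nonsingular,
C3 holds with some constant.
\end{itemize}
\end{proposition}

Thus no instrumental variable is needed. For a fixed distribution, C3 asks only for the
identifiability and nonsingularity on which \citet{HYL} rely.

\subsection{Estimation of model parameters}\label{parameters}

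Our first aim is to produce many independent, almost unbiased estimates of $\eta_0$. For a
function $f$ and points $x_1,\dots,x_k$, define
\[
\cB f(x_1,\dots,x_k)=\frac1{k!}\sum_{\emptyset\ne I\subset\{1,\dots,k\}}
(-1)^{k-|I|}|I|^k\,f\Big(|I|^{-1}\sum_{l\in I}x_l\Big).
\]
If $f$ is a polynomial of degree at most $k$, then $\cB f$ is its polar form: the unique
symmetric function that is affine in each argument and equals $f$ on the diagonal
\citep{Ram}. In particular, let $f(x)=Q[x-x_0,\dots,x-x_0]$ for a symmetric $j$-linear form
$Q$ with $0\le j\le k$. Then
\begin{equation}\label{polar}
\cB f(x_1,\dots,x_k)=\binom kj^{-1}\sum_{|I|=j}Q[x_l-x_0:l\in I].
\end{equation}

Fix $\gamma\in(0,1)$ such that $d\le n^{1-\gamma}$, and set
\[
\kappa=\frac\gamma7\Big(1-\frac2q\Big),\quad k=\lceil15/\gamma\rceil,\quad
K=\lceil\log n\rceil,\quad \tau=n^{1/2-\gamma/4},\quad \chi=I(|Z|\le\tau).
\]
Take four complete $k$-ary trees of depth $\lceil6/\kappa\rceil$. Split the sample into equal
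folds: three folds numbered 1, 2, 3, with means $P_1,P_2,P_3$, and one further fold for each
internal node of each tree. The number of folds does not depend on $n$. Split every fold into
$K$ blocks of a common size $b\asymp n/\log n$. This discards $O(\log n)$ subjects, and we
continue to write $n$ for the number retained.

Let $\tilde\eta$ maximize $P_1\ell(W;D_Z\eta)$ over $|\eta|\le M$, and let
\[
\tilde J=-P_2\{\chi D_Z^T\nabla^2\ell(W;D_Z\tilde\eta)D_Z\},
\]
replaced by the identity if it is singular. Each block $B$ defines a scoring step
\[
T_B(\eta)=\eta+\tilde J^{-1}P_B\{\chi S(W;\eta)\}.
\]
For each tree and each $l\le K$, put the value $\tilde\eta$ at every leaf and work upwards.
The value at an internal node is $\cB T_B$ evaluated at the values of its $k$ children, where
$B$ is the $l$th block of that node's fold. Let $\hat\eta^{(1)},\dots,\hat\eta^{(K)}$ be the
root values from the first tree, and $\hat\eta^{(K+1)},\dots,\hat\eta^{(4K)}$ those from the
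other three.

We repeat the construction for each cyclic rotation of the roles of the folds. The estimator
$\hat\eta$ is the average of $K^{-1}\sum_{l\le K}\hat\eta^{(l)}$ over the rotations.

\subsection{Estimation of ROC curve and AUC}\label{roc}

We next estimate $m(D_z\eta_0)$ with small bias, even when $z$ is so large that $D_z\eta_0$
cannot be estimated consistently. Fix a real Schwartz function $\mathcal K$ on $\RR^3$ whose
Fourier transform equals 1 near the origin and vanishes outside the unit ball. Put
\[
m_\Omega(t)=\int m(t-y/\Omega)\mathcal K(y)\,dy,\qquad \Omega(z)=c_1K\sqrt b/|z|,
\]
where $c_1=c_1(q,\gamma,L,M)>0$ is a small constant chosen in Section~\ref{S3}. Let
$\check t(z)$ be the coordinatewise lower median of $D_z\hat\eta^{(l)}$, $K<l\le4K$. Let
$\Pi_z$ be the Taylor polynomial of degree $K$ of $m_{\Omega(z)}$ about $\check t(z)$, and set
\[
\hat m(z)=\cB\Pi_z\big(D_z\hat\eta^{(1)},\dots,D_z\hat\eta^{(K)}\big).
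\]
Let $\hat m_i=\hat m(Z_i)$, computed in the rotation that puts subject $i$ in fold 3. Define
\[
\hat F_1(x)=\frac{\sum_i\hat m_iI(X_i\le x)}{\sum_i\hat m_i},\qquad
\hat F_0(x)=\frac{\sum_i(1-\hat m_i)I(X_i\le x)}{\sum_i(1-\hat m_i)} .
\]
The weights need not lie in $[0,1]$. With $\hat\xi_{1-s}=\inf\{x:\hat F_0(x)\ge1-s\}$, our
estimators are
\[
\widehat{ROC}(s)=1-\hat F_1(\hat\xi_{1-s}),\qquad
\widehat{AUC}=\int\hat F_0\,d\hat F_1 .
\]

\section{Asymptotic properties}\label{asymptotic}

Let $\lambda=P(Y=1)$, $\xi_{1-s}=F_0^{-1}(1-s)$, $m_0(z)=m(D_z\eta_0)$ and
$\dot m_0(z)=\nabla m(D_z\eta_0)$. For functions $w_0,w_1$ of $X$, define
\begin{equation}\label{influence}
\varphi[w_0,w_1]=m_0w_1+(1-m_0)w_0+v^TJ^{-1}S,\qquad v=E\{(w_1-w_0)D_Z^T\dot m_0\}.
\end{equation}
Let $\varphi_{AUC}$ and $\varphi_s$ correspond, respectively, to
\begin{align*}
w_0&=\frac{1-F_1(X)-AUC}{1-\lambda},&w_1&=\frac{F_0(X)-AUC}{\lambda};\\
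w_0&=ROC'(s)\,\frac{I(X\le\xi_{1-s})-(1-s)}{1-\lambda},&
w_1&=-\frac{I(X\le\xi_{1-s})-F_1(\xi_{1-s})}{\lambda}.
\end{align*}
Both have mean zero. Denote their variances by $\sigma^2_{AUC}$ and $\sigma^2_s$, and put
\[
\rho_n=\Big(\frac d{n\log n}\Big)^{q/2}.
\]
Condition \eqref{threshold} says exactly that $\rho_n=o(n^{-1/2})$. Since variances may
depend on $n$, we call a sequence \emph{asymptotically} $N(0,\sigma^2)$ if the bounded
Lipschitz distance between its law and $N(0,\sigma^2)$ tends to zero.

\begin{theorem}\label{upper}
Let $q>2$ and $d\le n^{1-\gamma}$. Along every sequence of distributions satisfying
\eqref{models} and Conditions C1--C3, the following hold.
\begin{itemize}
\item[(a)] $\widehat{AUC}-AUC=P_n\varphi_{AUC}+o_p(n^{-1/2})+O_p(\rho_n)$, and $\sigma_{AUC}$
is bounded. Under \eqref{threshold}, $\sqrt n(\widehat{AUC}-AUC)$ is asymptotically
$N(0,\sigma^2_{AUC})$.
\item[(b)] If C4 also holds on an interval $\cS$, then uniformly in $s\in\cS$,
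\[
\widehat{ROC}(s)-ROC(s)=P_n\varphi_s+o_p(n^{-1/2})+O_p(\rho_n),
\]
and $\sigma_s$ is bounded. Under \eqref{threshold}, $\sqrt n\{\widehat{ROC}(s)-ROC(s)\}$ is
asymptotically $N(0,\sigma_s^2)$. If moreover the covariances $E(\varphi_s\varphi_{s'})$
converge, this process converges weakly in $\ell^\infty(\cS)$ to the centered Gaussian
process with the limiting covariance.
\item[(c)] For any deterministic unit vectors $a=a_n$,
$a^T(\hat\eta-\eta_0)=a^TJ^{-1}P_nS+o_p(n^{-1/2})$.
\end{itemize}
\end{theorem}

Under \eqref{threshold} one may always take $\gamma=1/(2q)$. The next theorem shows that
neither the rate nor condition \eqref{threshold} can be improved.

\begin{theorem}\label{lower}
Fix $q>2$, $M\ge2$ and $s\in(0,1)$, and let $L\ge L_0(q,M)$. Call a sequence of distributions
admissible if it satisfies \eqref{models} and C1--C4 with $\cS=\{s\}$. Let $\vartheta$ be
either $AUC$ or $ROC(s)$, and let $\hat\vartheta$ be any sequence of estimators.
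\begin{itemize}
\item[(a)] If $d\le n^{1-\gamma}$, there is an admissible sequence along which
\[
\liminf_{n\to\infty}P\big\{|\hat\vartheta-\vartheta|\ge c\,(n^{-1/2}+\rho_n)\big\}\ge1/4,
\]
where $c>0$ depends only on $q$ and $s$.
\item[(b)] Let $d=d_n$ be any sequence for which \eqref{threshold} fails. Assign a variance
$\sigma^2$ to each $n$ and each distribution, subject only to a common upper bound. Then
there is an admissible sequence along which $\sqrt n(\hat\vartheta-\vartheta)$ is not
asymptotically $N(0,\sigma^2)$.
\end{itemize}
\end{theorem}

With four moments, for example, root-$n$ normal inference on the AUC is possible if and only
if $d=o(n^{3/4}\log n)$. By Theorem~\ref{upper}(c), such inference on $\beta$ is still
possible at $d=n^{0.99}$. The difference comes from subjects with $|Z|$ of order
$\sqrt{n\log n}$, who may form a fraction of order $\rho_n$ of the population. They can be
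left out when coefficients are estimated, but they contribute to the AUC.

We now compare with \citet{HYL} in their own setting. Their estimators weight each subject by
an estimate of $g=P(Y=1\mid Z,R)$, whereas ours estimate $m_0=E(g\mid Z)$. For a mean, the
model-based average over $R$ was used by \citet{LLQ}.

\begin{proposition}\label{efficient}
Consider a fixed distribution satisfying C1--C4. Then $\varphi_{AUC}$ and $\varphi_s$ are the
efficient influence functions in model \eqref{models}. For either target, the variance in
Theorem~2 of \citet{HYL} exceeds ours by
\[
\min_aE\big\{(g-m_0)(w_1-w_0)-a^TS\big\}^2 .
\]
For $ROC(s)$ this is positive whenever $\beta\ne0$ and $X$ has, given $V$, a positive density
in a neighborhood of $\xi_{1-s}$.
\end{proposition}

To obtain confidence intervals, form $\hat w_0,\hat w_1$ from the estimators of
Section~\ref{roc}, using $n^{-1}\sum_i\hat m_i$ for $\lambda$ and
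$n^{1/4}\{\widehat{ROC}(s+n^{-1/4})-\widehat{ROC}(s)\}$ for $ROC'(s)$. With
$\tilde m=m(D_Z\tilde\eta)$, set
\[
\hat\sigma^2=P_3\{\tilde m\hat w_1+(1-\tilde m)\hat w_0\}^2+\hat v^T\tilde J^{-1}\hat v,\qquad
\hat v=P_3\{(\hat w_1-\hat w_0)D_Z^T\nabla m(D_Z\tilde\eta)\}.
\]
Section~\ref{S4} shows that $\hat\sigma^2-\sigma^2=o_p(1)$ under \eqref{threshold}. The Wald
intervals for the AUC and $ROC(s)$ therefore have the nominal asymptotic coverage, provided
$\sigma$ stays away from zero.

\section{Conclusion}\label{conclude}

In the logistic model for non-ignorable verification, efficient root-$n$ inference on the ROC
curve and the AUC extends from fixed $d$ to $d=o(n^{1-1/q}\log n)$, and no further. We use
$q>2$ moments, while \citet{HYL} use two moments together with an integrable bound on the
third derivatives of the log-likelihood. The endpoint $q=2$ is not treated, nor is the exact
rate when $d=n^{1-o(1)}$.

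Our estimator was designed to establish what is attainable. Its number of folds is a very
large constant, and its tuning uses $(q,\gamma,L,M)$, so we make no claim about its behavior
at practical sample sizes. A practical procedure with the same range remains to be found.

\section*{Appendix: Regularity conditions}

The constants $q>2$, $L$ and $M$ do not depend on $n$, and the conditions are required for all
large $n$. Write $\eta_0=(\mu_0^T,\psi_0^T,\beta_0)^T$ and $u_0=\mu_0^TZ$.
\begin{enumerate}
\item[C1.] The distribution function $H$ of $X$ is continuous, and $|\eta_0|<M$.
\item[C2.] For every unit vector $a$, $\|a^TZ\|_q\le L$ and $\|a^TZ\|_2\ge1/L$.
\item[C3.] For every $a\in\RR^d$ and $\beta\in[-M,M]$,
\[
\Big\|\log\frac{e^{\beta}+e^{u_0}}{e^{\beta_0}+e^{u_0}}-a^TZ\Big\|_2\ge|\beta-\beta_0|/L .
\]
\item[C4.] On a fixed compact interval $\cS\subset(0,1)$, possibly a single point, $ROC'(s)$
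exists and is at most $L$. As $\epsilon\to0$,
$\{ROC(s+\epsilon)-ROC(s)\}/\epsilon\to ROC'(s)$ uniformly in $s\in\cS$ and $n$.
\end{enumerate}

\section*{Supplementary material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

Positive constants $c,C$ do not depend on $n$, $d$ or the distribution, and $C_r$ may also
depend on $r$. We take $n$ large. Condition C2 and Minkowski's inequality give
\[
\|D_Za\|_q\le C|a|,\qquad \|Z\|_q\le L\sqrt d .
\]
Also $|D_z|=|z|$. Finally $c\le\lambda\le1-c$, because $|D_Z\eta_0|\le C$ with probability at
least $1/2$.

\subsection{Proof of Proposition \ref{ident}}

(a) Relative to the category $R=Y=1$, the other two observed categories have log odds
$\zeta(\eta)=(u,\,h+\log(e^\beta+e^u))$. Put
$\Delta=(\Delta_1,\Delta_2)=\zeta(\eta)-\zeta(\eta_0)$, so that
$\|\Delta\|_q\le C|\eta-\eta_0|$. By C2, $|\mu-\mu_0|\le L\|\Delta_1\|_2$. Next, $\Delta_2$
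differs by at most $|\Delta_1|$ from
\[
(\psi-\psi_0)^TZ+\log\{(e^\beta+e^{u_0})/(e^{\beta_0}+e^{u_0})\}.
\]
Hence C3 gives $|\beta-\beta_0|\le C\|\Delta\|_2$, and then C2 gives
$|\psi-\psi_0|\le C\|\Delta\|_2$. Thus $\|\Delta\|_2\ge c|\eta-\eta_0|$.

The event $\{|\zeta(\eta)|\le A,\ |\zeta(\eta_0)|\le A\}$ has probability at least $1-C/A^2$.
By H\"older's inequality, it carries at least half of $E|\Delta|^2$ when $A$ is a large
constant. On this event the conditional Kullback--Leibler divergence given $Z$ is at least
$c|\Delta|^2$, since the multinomial log-partition function is strongly convex on bounded
sets. This proves the inequality. Letting $\eta\to\eta_0$ gives the bound on $J$.

(b) The logarithm in C3 equals $(\beta-\beta_0)e_\beta(u_0)$, where
\[
e_\beta(u)=\int_0^1\expit\{\beta_0+x(\beta-\beta_0)-u\}\,dx .
\]
Given $V$, the variable $u_0$ has density at most $L^2$, and $a^TZ$ is an affine function of
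$u_0$. With $A=2LM$ we have $P(|u_0|>A)\le1/4$. We claim that for some $c>0$, the set
$\{|u|\le A:|e_\beta(u)-f(u)|\le c\}$ has length at most $1/(4L^2)$ for all affine $f$ and all
$\beta,\beta_0\in[-M,M]$. This gives $P\{|e_\beta(u_0)-a^TZ|>c\}\ge1/2$, and hence C3.

If the claim fails, take counterexamples with $c\to0$. The functions $f$ are bounded at two
well-separated points of $[-A,A]$, so $(f,\beta,\beta_0)$ converges along a subsequence. In
the limit $e_\beta=f$ on a set of positive measure, and hence on $\RR$ by analyticity. This is
impossible, because $e_\beta$ decreases from 1 to 0.

(c) The $L_2$ distance from $e_\beta(u_0)$ to the linear functions of $Z$ is continuous in
$\beta\in[-M,M]$. A zero at $\beta\ne\beta_0$ contradicts identifiability. A zero at $\beta_0$
gives a direction in which the derivative of $\zeta$ vanishes, so that $J$ is singular. \qed

\subsection{Estimators of the model parameters}\label{S2}

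Put $J(\eta)=-P\{\chi D_Z^T\nabla^2\ell(W;D_Z\eta)D_Z\}$ and
$\mathcal U=\{\eta:|\eta-\eta_0|\le n^{-\gamma/6}\}$.

\begin{lemma}\label{pilot}
With probability tending to one,
\[
|\tilde\eta-\eta_0|\le n^{-\gamma/5},\qquad|\tilde J^{-1}-J^{-1}|\le n^{-\kappa},\qquad
\sup_{\eta\in\mathcal U}|\mathrm{Id}-\tilde J^{-1}J(\eta)|\le n^{-\kappa}.
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{ident}(a),
\[
c|\tilde\eta-\eta_0|^2\le\sup_{|\eta|\le M}(P_1-P)\{\ell(W;D_Z\eta)-\ell(W;D_Z\eta_0)\}.
\]
For 1-Lipschitz functions $f_i$, a set $\mathcal T$ of vector sequences $(t_i)$, and
independent random signs, \citet{Mau} proved that
$E\sup_{\mathcal T}\sum_i\varepsilon_if_i(t_i)\le
\sqrt2E\sup_{\mathcal T}\sum_{i,j}\varepsilon_{ij}t_{ij}$.
After symmetrization, this bounds the mean of the supremum above by $C\sqrt{d/n}$. Hence
$|\tilde\eta-\eta_0|=O_p(n^{-\gamma/4})$.

We have $P(\chi=0)\le L^2d/\tau^2\le Cn^{-\gamma/2}$. Since $\nabla^2\ell$ is bounded and
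Lipschitz, H\"older's inequality with exponents $q,q,q/(q-2)$ gives
\[
|J(\eta)-J|\le C\big(n^{-\gamma/2}+|\eta-\eta_0|\big)^{1-2/q},
\]
which is $o(n^{-\kappa})$ on $\mathcal U$. Given $\tilde\eta$, the summands of $\tilde J$ and
the means of their squares have norm at most $C\tau^2$. The matrix Bernstein inequality
\citep{Tro} gives $|\tilde J-J(\tilde\eta)|=O_p(\tau\sqrt{\log n/n})=o_p(n^{-\kappa})$. The
lemma follows because $|J^{-1}|\le C$.
\end{proof}

In the rest of this section and in Section~\ref{S3}, we fix one rotation, condition on folds 1
and 2, and suppose that the event in Lemma~\ref{pilot} holds. Let $B_l$ be the block at the
root of the tree that produces $\hat\eta^{(l)}$.

\begin{lemma}\label{copies}
There are independent and identically distributed vectors $A_1,\dots,A_{4K}$, with $A_l$ a
function of the blocks used by $\hat\eta^{(l)}$, such that
$P(\hat\eta^{(l)}\ne\eta_0+A_l)\le Cn^{-\kappa}$ and
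\begin{equation}\label{copybounds}
|EA_l|\le Cn^{-3},\qquad
\sup_{|a|=1}\big\|a^T(A_l-J^{-1}P_{B_l}S)\big\|_2\le Cn^{-\kappa}b^{-1/2}.
\end{equation}
In particular, $\|a^TA_l\|_2\le Cb^{-1/2}|a|$.
\end{lemma}

\begin{proof}
Run a tree twice on the same blocks. The actual run has $\tilde\eta$ at the leaves, and the
ideal run has $\eta_0$ there.

\emph{Step 1: the ideal run.} Write $\eta_0+A$ for the value at a node. We show by induction
on its height that
\begin{equation}\label{induction}
|EA|\le Cn^{-3},\qquad\sup_{|a|=1}\|a^TA\|_r\le C_rb^{-1/2}\quad\text{for every }r\ge2 .
\end{equation}
The constants may grow with the height, which is bounded. At a leaf $A=0$.

Consider a node with block $B$ and children $\eta_0+A^1,\dots,\eta_0+A^k$. The $A^l$ are
independent of each other and of $B$; let $\bar A$ be their average. Put
$\epsilon=n^{-\gamma/5}\le n^{-\kappa}$. Since $\tau b^{-1/2}\le\epsilon$, the induction
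hypothesis gives
\begin{equation}\label{small}
\|D_zA^l\|_r\le C_r\epsilon\qquad\text{for each fixed $z$ with }|z|\le\tau .
\end{equation}
Fix a unit vector $a$, put $\tilde a=\tilde J^{-1}a$, and let
\[
f(W)=\chi\tilde a^T\big\{\cB S(W;\cdot)(\eta_0+A^1,\dots,\eta_0+A^k)-S\big\}.
\]
Then
\begin{equation}\label{three}
a^TA=P_B(\chi\tilde a^TS)+(P_B-P)f+(a^T\bar A+Pf).
\end{equation}

Rosenthal's inequality bounds the $L_r$ norm of a mean of $b$ independent centered copies of
a variable $U$ by $C_r(b^{-1/2}\|U\|_2+b^{1/r-1}\|U\|_r)$. Here $E(S\mid Z)=0$ and
$\|\chi D_Z\tilde a\|_r\le C\tau^{1-2/r}\le Cb^{1/2-1/r}$. So the first term of \eqref{three}
is centered and has $L_r$ norm at most $C_rb^{-1/2}$. It differs from $a^TJ^{-1}P_BS$ by at
most $Cn^{-\kappa}b^{-1/2}$ in $L_2$, by Lemma~\ref{pilot} and the bound
$P(\chi=0)^{1/2-1/q}\le Cn^{-\kappa}$.

For the second term, $|f|\le C\chi|D_Z\tilde a|\sum_l|D_ZA^l|$. Apply Rosenthal's inequality
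given the children, followed by Minkowski's integral inequality and \eqref{small}. This term
is centered and has $L_r$ norm at most $C_r\epsilon b^{-1/2}$.

For the third term, expand $\nabla\ell$ about $D_Z\eta_0$ to degree $k$ and use \eqref{polar}.
There are three kinds of contributions.
\begin{itemize}
\item The linear part, together with $a^T\bar A$, is
$a^T\{\mathrm{Id}-\tilde J^{-1}J(\eta_0)\}\bar A$. Its $L_r$ norm is at most
$C_rn^{-\kappa}b^{-1/2}$, and its mean is $O(n^{-3})$.
\item After relabeling, each term of degree $2\le j\le k$ has the form $y^TA^1$, where $y$
depends only on $A^2,\dots,A^j$. H\"older's inequality gives
\[
|y|\le C\Big\{P\Big(\chi\prod_{l=2}^j|D_ZA^l|\Big)^{q/(q-2)}\Big\}^{1-2/q}.
\]
By Jensen's inequality, Fubini's theorem and \eqref{small}, $\|y\|_r\le C_r\epsilon$ for
$r\ge q/(q-2)$, and hence for all $r$. As $y$ is independent of $A^1$, the term has $L_r$ norm
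at most $C_r\epsilon b^{-1/2}$ and mean $O(n^{-3})$.
\item The remainder is at most $CP\{\chi|D_Z\tilde a|\sum_l|D_ZA^l|^{k+1}\}$. Its $L_r$ norm is
at most $C_r\epsilon^{k+1}\le C_rn^{-3}$.
\end{itemize}
This proves \eqref{induction}. It also proves \eqref{copybounds} for the ideal root.

\emph{Step 2: comparison of the runs.} For fixed $\eta,\eta'\in\mathcal U$, we bound the mean
by Lemma~\ref{pilot} and the variance directly, and obtain
\[
E|T_B(\eta)-T_B(\eta')|^2\le(n^{-2\kappa}+C\tau^2/b)|\eta-\eta'|^2
\le Cn^{-2\kappa}|\eta-\eta'|^2 .
\]
Suppose the children of a node lie in the convex set $\mathcal U$ in both runs, and differ
between the runs by at most $\delta$. By Markov's inequality, the two values at the node then
differ by at most $n^{-\kappa/2}\delta$, except with conditional probability $Cn^{-\kappa}$.

By \eqref{induction}, $E|A|^2\le Cd/b$. So all ideal values are within $n^{-\gamma/5}$ of
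$\eta_0$, except with probability $Cn^{-\kappa}$. The leaves differ by at most
$n^{-\gamma/5}$. By induction, outside an event of probability $Cn^{-\kappa}$, both runs stay
in $\mathcal U$ and their roots differ by at most $n^{-3}$. Let $\eta_0+A_l$ be the actual root
when it is within $n^{-3}$ of the ideal root, and the ideal root otherwise. Then
\eqref{copybounds} carries over to $A_l$.
\end{proof}

\subsection{A uniform expansion}\label{S3}

Write $I_x=I(X\le x)$, and put
\[
G(x)=P(m_0I_x),\qquad \hat G(x)=n^{-1}\sum_i\hat m_iI(X_i\le x),\qquad
v(x)=P(I_xD_Z^T\dot m_0).
\]

\begin{lemma}\label{expansion}
We have $n^{-1}\sum_i|\hat m_i|=O_p(1)$ and, uniformly in $x\in(-\infty,\infty]$,
\[
\hat G(x)-G(x)=(P_n-P)(m_0I_x)+v(x)^TJ^{-1}P_nS+o_p(n^{-1/2})+O_p(\rho_n).
\]
\end{lemma}

\begin{proof}
Since $Kn^{-\kappa}\to0$, we may replace every $\hat\eta^{(l)}$ by $\eta_0+A_l$. In Steps 1--3,
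fix $z$ and write $\Omega=\Omega(z)$, $t_0=D_z\eta_0$ and $x_l=t_0+D_zA_l-\check t$. By
\eqref{polar},
\begin{equation}\label{mhat}
\hat m(z)=\sum_{j=0}^K\frac1{j!}\binom Kj^{-1}\sum_{|I|=j}
\nabla^jm_\Omega(\check t)[x_l:l\in I].
\end{equation}

\emph{Step 1: basic bounds.} The kernel has integral one and vanishing moments of all positive
orders. Thus, for every $\Omega>0$,
\[
|m_\Omega-m|\le C\min(\Omega^{-1},\Omega^{-q}),\qquad|\nabla m_\Omega-\nabla m|\le C/\Omega .
\]
Bernstein's inequality says that $\sup|\partial_ef|\le\Omega\sup|f|$ for each unit vector $e$,
if $f$ is bounded with spectrum in the ball of radius $\Omega$. Apply it repeatedly to
$m_\Omega$ and its first two derivatives, which are bounded uniformly in $\Omega$. With $C$
free of $j$, we get
\begin{equation}\label{bernstein}
|\nabla^jm_\Omega|\le C\Omega^{j-i}\qquad(i=0,1,2;\ j\ge i).
\end{equation}

By Lemma~\ref{copies}, $\|D_zA_l\|_2\le C|z|/\sqrt b$. A coordinate of $\check t-t_0$ exceeds
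$y$ in absolute value only if at least half of the $3K$ underlying coordinates do. By
independence and Chebyshev's inequality, this has probability at most
$\{C|z|/(y\sqrt b)\}^{3K}$. Therefore $\|\check t-t_0\|_{2K}\le C|z|/\sqrt b$. These constants
do not involve $c_1$, so we can choose $c_1$ such that
\[
\Omega\|D_zA_l\|_2\le\nu/2,\qquad\Omega\|\check t-t_0\|_{2K}\le\nu/2,\qquad
\text{where }\nu=\gamma K/8 .
\]
Given $\check t$, the $x_l$ with $l\le K$ are independent. Hence
\begin{equation}\label{product}
\Big\|\prod_{l\in I}|x_l|\Big\|_2
\le\Big\|\big(\|D_zA_1\|_2+|\check t-t_0|\big)^{|I|}\Big\|_2\le(\nu/\Omega)^{|I|}.
\end{equation}
Combining \eqref{mhat}, \eqref{product} and \eqref{bernstein} with $i=1$ gives the first bound
below. The second follows from $P|Z|^2\le L^2d$.
\begin{equation}\label{ltwo}
\|\hat m(z)-m_0(z)\|_2\le Ce^\nu/\Omega(z),\qquad
P\{e^\nu/\Omega(Z)\}^2\le Cn^{\gamma/4}d/n\le Cn^{-\gamma/2}.
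\end{equation}

\emph{Step 2: bias.} Let $\bar m(z)$ be the mean of $\hat m(z)$ given $A_{K+1},\dots,A_{4K}$.
Since $\hat m(z)$ is affine in each of $A_1,\dots,A_K$, we have $\bar m(z)=\Pi_z(t_1)$ with
$t_1=t_0+D_zEA_1$. By \eqref{copybounds}, $\Omega\|t_1-\check t\|_{K+1}\le\nu$. Taylor's
theorem and \eqref{bernstein} with $i=0$ give
\[
E|\Pi_z(t_1)-m_\Omega(t_1)|\le\frac{C\nu^{K+1}}{(K+1)!}\le C(e/8)^K\le C/n .
\]
Also $|m_\Omega(t_1)-m(t_0)|\le C|z|n^{-3}+C\Omega^{-q}$, and
$\Omega(z)\asymp\sqrt{n\log n}/|z|$. Therefore
\begin{equation}\label{bias}
EP|\bar m-m_0|\le C/n+C(n\log n)^{-q/2}P|Z|^q\le C/n+C\rho_n .
\end{equation}

\emph{Step 3: linearization.} Replace $A_K,A_{K-1},\dots,A_1$ by their means, one at a time.
This gives
\begin{equation}\label{telescope}
\hat m(z)-\bar m(z)=K^{-1}\sum_{l=1}^K\{\dot m_0(z)+f_l(z)\}^TD_z(A_l-EA_l).
\end{equation}
Here $K^{-1}(\dot m_0+f_l)$ is the gradient of \eqref{mhat} in $x_l$, averaged over
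$A_{l+1},\dots,A_K$. In particular, $f_l$ is independent of $A_l$. A given index lies in a
fraction $j/K$ of the sets of size $j$. So Jensen's inequality, \eqref{product} and
\eqref{bernstein} with $i=2$ give
\begin{equation}\label{gradient}
\|f_l(z)\|_2\le\|\nabla m_\Omega(\check t)-\nabla m(t_0)\|_2
+C\sum_{j\ge2}\frac{\Omega^{j-2}(\nu/\Omega)^{j-1}}{(j-1)!}\le Ce^\nu/\Omega .
\end{equation}

\emph{Step 4: a maximal inequality.} Let $f$ be a fixed $\RR^3$-valued function of $Z$. Let $A$
be a random vector with $\|a^TA\|_2\le\delta|a|$ for all $a$. Then
\begin{equation}\label{maximal}
E\sup_x|P(I_xf^TD_Z)A|\le C\delta(\log n)(P|f|^2)^{1/2}.
\end{equation}
This is the usual dyadic argument. Normalize so that $P|f|^2=1$, and give an interval
$\mathcal I$ the mass $P\{|f|^2I(X\in\mathcal I)\}$. By C1 there are nested partitions of the
line into $2^j$ intervals of mass $2^{-j}$, for $0\le j\le\lceil\log_2n\rceil$. By the
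Cauchy--Schwarz inequality, the vector $P\{I(X\in\mathcal I)f^TD_Z\}$ has squared length at
most $C$ times the mass of $\mathcal I$. Summing second moments, the largest contribution of
an interval at a given level has $L_2$ norm at most $C\delta$. A half-line consists of at most
one interval from each level and a piece of mass at most $1/n$. That piece contributes at most
$Cn^{-1/2}|A|$, and $\|A\|_2\le\delta\sqrt{2d+1}$. This proves \eqref{maximal}.

\emph{Step 5: conclusion.} Write
\[
P_3(\hat mI_x)=P_3(m_0I_x)+(P_3-P)\{(\hat m-m_0)I_x\}+P\{(\bar m-m_0)I_x\}
+P\{(\hat m-\bar m)I_x\}.
\]
For any fixed scalar or vector function $f$, symmetrization and L\'evy's inequality, applied
after sorting the $X_i$, give
\begin{equation}\label{levy}
E\sup_x|(P_3-P)(fI_x)|\le Cn^{-1/2}(P|f|^2)^{1/2}.
\end{equation}
Fold 3 is independent of $\hat m$, so by \eqref{ltwo} the second term is uniformly
$o_p(n^{-1/2})$. The third is uniformly $O_p(n^{-1}+\rho_n)$ by \eqref{bias}.

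For the fourth, use \eqref{telescope}. By \eqref{maximal} given $f_l$, together with
\eqref{gradient} and \eqref{ltwo}, the $f_l$ contribute $O_p(n^{-\gamma/4}b^{-1/2}\log n)$. By
\eqref{maximal} with $f=\dot m_0$ and \eqref{copybounds}, replacing $A_l-EA_l$ by
$J^{-1}P_{B_l}S$ in what remains costs $O_p(n^{-\kappa}b^{-1/2}\log n)$. Both errors are
$o_p(n^{-1/2})$. Thus
\[
P_3(\hat mI_x)=P_3(m_0I_x)+v(x)^TJ^{-1}K^{-1}\sum_{l\le K}P_{B_l}S+o_p(n^{-1/2})+O_p(\rho_n).
\]
The bounds are uniform on the event in Lemma~\ref{pilot}, so this also holds unconditionally.
The blocks $B_1,\dots,B_K$ make up one fold, and each fold takes each role in exactly one of
the finitely many rotations. Averaging over the rotations gives the expansion. The bound on
$n^{-1}\sum_i|\hat m_i|$ follows from \eqref{ltwo}.
\end{proof}

\subsection{Proof of Theorem \ref{upper} and consistency of $\hat\sigma^2$}\label{S4}

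Part (c) follows from Lemma~\ref{copies} by averaging over $l\le K$ and the rotations.

Let $e_n$ denote a term that is $o_p(n^{-1/2})+O_p(\rho_n)$ uniformly in $x$ and $s$, and put
$r_n=n^{-1/2}+\rho_n$. The two leading terms in Lemma~\ref{expansion}, multiplied by $\sqrt n$,
are bounded in probability and asymptotically equicontinuous for the distance
$|H(x)-H(x')|$. For the first, this is the standard result for a uniformly bounded VC class
\citep[Section 2.8]{VW}. For the second, H\"older's inequality gives
$|v(x)-v(x')|\le C|H(x)-H(x')|^{1-1/q}$. Its increments thus have second moments at most
$C|H(x)-H(x')|^{2-2/q}$, and Kolmogorov's criterion applies because $2-2/q>1$.

We have $\hat F_1=\hat G/\hat G(\infty)$ and
$\hat F_0(x)=\{P_nI_x-\hat G(x)\}/\{1-\hat G(\infty)\}$. Hence, for $y=0,1$,
\begin{equation}\label{cdf}
\hat F_y(x)-F_y(x)=n^{-1/2}\mathbb U_y(x)+e_n .
\end{equation}
Here $\mathbb U_y(x)=\sqrt nP_n\varphi[w_0,w_1]$ with $w_y=\{I_x-F_y(x)\}/P(Y=y)$ and
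$w_{1-y}=0$. The processes $\mathbb U_y$ have the same two properties, and $\hat F_y$ has total
variation $O_p(1)$.

(a) Integration by parts gives
\[
\widehat{AUC}-AUC=\int(\hat F_0-F_0)\,dF_1-\int(\hat F_1-F_1)\,dF_0
+\int(\hat F_0-F_0)\,d(\hat F_1-F_1).
\]
The first two terms sum to $P_n\varphi_{AUC}+e_n$. The last is
$n^{-1/2}\int\mathbb U_0\,d(\hat F_1-F_1)+e_n$. Approximate $\mathbb U_0$ by a step function on
$N$ intervals of equal $H$-mass. The step function contributes $O_p(Nr_n)$ to the integral.
The rest is at most the modulus of continuity of $\mathbb U_0$ at $1/N$ times the total
variation of $\hat F_1-F_1$. Letting $n\to\infty$ and then $N\to\infty$ shows that the integral
is $o_p(1)$. This proves the expansion. Since $\|\varphi_{AUC}\|_q\le C$, Lyapunov's theorem
gives the normal limit along each subsequence on which $\sigma_{AUC}$ converges, which suffices.

(b) Write $\xi=\xi_{1-s}$ and $\hat\xi=\hat\xi_{1-s}$. Because $0<m_0<1$, the continuous laws
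$F_0$ and $F_1$ have the same null sets. So $1-F_1(x)=ROC\{1-F_0(x)\}$ whenever $0<F_0(x)<1$.
By \eqref{cdf} and equicontinuity, the largest jump of $\hat F_0$ is $e_n$. Since
$\hat F_0(\hat\xi-)\le1-s\le\hat F_0(\hat\xi)$, we obtain
\[
1-F_0(\hat\xi)=s+n^{-1/2}\mathbb U_0(\hat\xi)+e_n=s+O_p(r_n).
\]
By C4, $H(\hat\xi)-H(\xi)=O_p(r_n)$ uniformly on $\cS$. Hence
$\mathbb U_y(\hat\xi)=\mathbb U_y(\xi)+o_p(1)$, and C4 gives
\begin{align*}
\widehat{ROC}(s)&=ROC\{1-F_0(\hat\xi)\}-n^{-1/2}\mathbb U_1(\hat\xi)+e_n\\
&=ROC(s)+n^{-1/2}\{ROC'(s)\mathbb U_0(\xi)-\mathbb U_1(\xi)\}+e_n .
\end{align*}
This is the stated expansion. Finite-dimensional normality follows as in (a). By C4, the
functions $ROC'(s)$ and $H(\xi_{1-s})=1-(1-\lambda)s-\lambda ROC(s)$ are equicontinuous on
$\cS$, which gives tightness. \qed

\medskip
For the variance estimator, assume \eqref{threshold}. The first line of the last display does
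not use C4. At $s'=s+n^{-1/4}$ it gives
$\widehat{ROC}(s')=ROC\{s'+O_p(n^{-1/2})\}+O_p(n^{-1/2})$, so the difference quotient is
consistent by C4. Hence $P(\hat w_y-w_y)^2=o_p(1)$. The $\hat w_y$ and their products have
supremum and total variation $O_p(1)$. By \eqref{levy} and integration by parts, replacing
$P_3$ by $P$ in $\hat v$ and in the first term of $\hat\sigma^2$ costs $O_p(\sqrt{d/n})$.
Lemma~\ref{pilot} and C2 then give $|\hat v-v|=o_p(1)$ and
\[
\hat\sigma^2=E\{m_0w_1+(1-m_0)w_0\}^2+v^TJ^{-1}v+o_p(1)=\sigma^2+o_p(1).
\]

\subsection{Proof of Theorem \ref{lower}}

We first work with an integer $p$ such that $\sqrt n\le p\le\min(d-3,n^{1-\gamma})$. Let $V$
consist of a scalar $V_0$, a vector $U\in\RR^p$, and $d-3-p$ independent standard normal
variables. The last group has zero coefficients and can be ignored.

\emph{Step 1: two families of distributions.} Let $\theta\in\RR^p$ have $|\theta|^2=p/n$. In
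\eqref{models} take
\[
\mu^TZ=-X/5+\theta^TU-|\theta|^2/2,\qquad\psi^TZ=V_0,\qquad\beta=0 .
\]
Set
\[
\delta=\sqrt{200\log n},\qquad\varsigma=\delta/|\theta|,\qquad
\alpha=\varsigma^{-q}=\Big(\frac p{200\,n\log n}\Big)^{q/2}.
\]
Let $\Lambda(t)=\int_{-1}^1(1-|\omega|)e^{i\omega t}d\omega=4\sin^2(t/2)/t^2$, and put
$\Lambda_\pm(t)=\Lambda(t)(1\pm\sin2t)\ge0$. Then $\int\Lambda=2\pi$ and
\begin{equation}\label{gap}
\Lambda_+(t)-\Lambda_-(t)=2\int_1^3(1-|\omega-2|)\sin(\omega t)\,d\omega .
\end{equation}
Let $c_\delta\asymp1/\delta$ be the mean of $\Lambda$ under $N(0,\delta^2)$, and let
$\phi_\varsigma$ be the density of $N(0,\varsigma^2\mathrm{Id}_p)$. The distribution
$P_{\theta,\pm}$ has two kinds of subjects.
\begin{itemize}
\item With probability $1-\alpha$ a subject is \emph{ordinary}. Then $X$ is uniform on
$[-1,1]$, $P(Y=1\mid X)=\expit(X/5)$, and $U$ given $(X,Y)$ is
$N((1-Y)\theta,\mathrm{Id}_p)$. The variable $V_0$ is independent of these and standard normal,
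and $R$ follows the verification model. By Bayes' rule the disease model holds too.
\item With probability $\alpha$ a subject is \emph{remote}. Then $X$ is uniform on $[1,2]$,
$V_0=3\log n$, and $U$ is independent of $X$ with density
$\phi_\varsigma(x)\Lambda_\pm(\theta^Tx)/c_\delta$. This integrates to one because
$\Lambda(t)\sin2t$ is odd. Given $Z$, the pair $(R,Y)$ follows \eqref{models}.
\end{itemize}

Condition C1 is clear. For a remote subject, $U/\varsigma=y\theta/|\theta|+\Gamma$, where
$\Gamma$ is standard normal on $\theta^\perp$ and $y$ has density at most
\begin{equation}\label{ydensity}
C\delta\,e^{-y^2/2}\min\{1,(\delta y)^{-2}\}.
\end{equation}
So $E|y|^q\le C$, and remote subjects add at most $C\alpha\{\varsigma^q+(\log n)^q\}\le C$ to
$E|a^TZ|^q$ for a unit vector $a$. Ordinary subjects satisfy both bounds in C2, since
$|\theta|\to0$. Among them, the density of $X$ given $V$ is a mixture of its densities given
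$Y=0$ and $Y=1$, and so is at most 1. They therefore satisfy C3 by
Proposition~\ref{ident}(b). As $1-\alpha\ge1/2$, the distribution $P_{\theta,\pm}$ satisfies
C2 and C3 with some $L_0(q,M)$.

\emph{Step 2: the targets differ by order $\alpha$.} Let $\pi_\pm$ be the prevalence of
disease among remote subjects. For them, the density of $\theta^TU$ converges in $L_1$ to
$\Lambda_\pm/(2\pi)$. Use \eqref{gap}, integrate by parts, and recall that the logistic density
has characteristic function $\pi\omega/\sinh(\pi\omega)$. This gives
\[
\pi_--\pi_+\to\int_1^2\!\!\int_1^3(1-|\omega-2|)\,
\frac{\cos(\omega x/5)}{\sinh(\pi\omega)}\,d\omega\,dx>0,
\]
where positivity holds because $\omega x/5\le6/5<\pi/2$.

Ordinary subjects have prevalence $1/2$ and a fixed ROC curve $ROC_0$ that is smooth on
$[0,1]$. Remote subjects have larger biomarker values than all ordinary ones. They make up
fractions $a_1=2\alpha\pi_\pm+O(\alpha^2)$ of the diseased and
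$a_0=2\alpha(1-\pi_\pm)+O(\alpha^2)$ of the healthy. Uniformly in $s>a_0$,
\begin{align*}
ROC(s)&=a_1+(1-a_1)ROC_0\Big(\frac{s-a_0}{1-a_0}\Big)\\
&=ROC_0(s)+2\alpha\pi_\pm\{1-ROC_0(s)\}-2\alpha(1-\pi_\pm)(1-s)ROC_0'(s)+O(\alpha^2).
\end{align*}
The first line shows that C4 holds. For $s\le a_0$, both $ROC(s)$ and the second line are
$O(\alpha)$. So the second line can be integrated over $(0,1)$ to give the AUC with error
$O(\alpha^2)$. The values $\vartheta_\pm$ of either target do not depend on the direction of
$\theta$, and
\begin{equation}\label{separation}
\vartheta_--\vartheta_+\ge c\alpha .
\end{equation}

\emph{Step 3: the families cannot be distinguished.} Let $Q_\pm$ be the law of the observed
sample when $\theta$ is uniform on its sphere. We show that their total variation distance
satisfies
\begin{equation}\label{tv}
\mathrm{TV}(Q_+,Q_-)\to0 .
\end{equation}

Except with probability $n^{-2}$, no remote subject is verified. The data of the ordinary
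subjects can be generated from $n$ independent $N(\theta,\mathrm{Id}_p)$ vectors, and hence, by
sufficiency, from one vector $U_0\sim N(\sqrt n\theta,\mathrm{Id}_p)$. The number $N$ of remote
subjects has a law free of $\theta$ and the sign, with mean $n\alpha\le p(p/n)^{q/2-1}$. So
$N\le p/(20\log n)$ with probability tending to one. It is therefore enough to compare,
uniformly over such $N$, the two laws of $(U_0,U_1,\dots,U_N)$, where $U_1,\dots,U_N$ belong to
the remote subjects.

Change the signs of $U_1,\dots,U_N$ one at a time. We show that changing the sign of $U_i$
costs $o(1/n)$ in total variation, whatever the other signs are. Let $\mathcal E$ be the span
of the $N$ vectors $U_j$, $j\ne i$, and let $\theta_{\mathcal E}$ be the projection of $\theta$
on $\mathcal E$. Let $\mathcal F$ be generated by these vectors and $\theta_{\mathcal E}$; their
joint law does not depend on the $i$th sign. On the sphere, the likelihood of these vectors
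depends on $\theta$ only through $\theta_{\mathcal E}$. Thus, given $\mathcal F$, the vector
$\theta-\theta_{\mathcal E}$ is uniform on a sphere of some radius $\varrho$ in
$\mathcal E^\perp$, a space of dimension $p'=p-N$.

We claim that $\varrho^2\ge|\theta|^2/21$ with probability $1-o(1/n)$. Given $\theta$, write
$U_0$ and the $U_j/\varsigma$ as $y_j\theta/|\theta|+\Gamma_j$. The $\Gamma_j$ are independent
and standard normal on $\theta^\perp$, and $y_0\sim N(\sqrt p,1)$. By \eqref{ydensity}, with
probability $1-o(1/n)$ we have $y_0^2\le4p$ and $y_j^2\le20\log n$ for all $j\ge1$, so that
$\sum_jy_j^2\le5p$. The least singular value of the matrix of the $\Gamma_j$ is at least
$\sqrt{p-1}-\sqrt N-x$ with probability at least $1-e^{-x^2/2}$ \citep[Theorem II.13]{DS}. So
it exceeds $\sqrt p/2$ with probability at least $1-e^{-cp}$. On these events, every vector of
$\mathcal E$ has a squared component along $\theta$ at most 20 times its squared component in
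$\theta^\perp$. Hence $|\theta_{\mathcal E}|^2\le(20/21)|\theta|^2$, as claimed.

Given $\mathcal F$, the density of $U_i$ is
$\phi_\varsigma(x)E\{\Lambda_\pm(\theta^Tx)\mid\mathcal F\}/c_\delta$. By \eqref{gap}, the
total variation distance between these two densities is at most
\begin{equation}\label{onestep}
c_\delta^{-1}\int\phi_\varsigma(x)\sup_{1\le\omega\le3}
\big|\Psi(\omega\varrho|x^\perp|)\big|\,dx .
\end{equation}
Here $x^\perp$ is the projection of $x$ on $\mathcal E^\perp$, and $\Psi$ is the characteristic
function of one coordinate of a uniform point on the unit sphere of $\RR^{p'}$. Let
$j_1<j_2<\cdots$ be the positive zeros of the Bessel function of order $p'/2-1$. Then
$\Psi(y)=\prod_l(1-y^2/j_l^2)$, $\sum_lj_l^{-2}=1/(2p')$ and $j_1>p'/2-1$
\citep[Chapter XV]{Wat}. Therefore
\[
0\le\Psi(y)\le\exp\{-y^2/(2p')\}\qquad(0\le y\le p'/2-1).
\]
Outside a set of $\phi_\varsigma$-measure $2e^{-cp}$, we have
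$\varsigma^2p'/2\le|x^\perp|^2\le2\varsigma^2p'$. If also $\varrho^2\ge|\theta|^2/21$, the
argument $y$ of $\Psi$ in \eqref{onestep} satisfies
\[
\delta^2p'/42\le y^2\le18\delta^2p'\le(p'/2-1)^2 .
\]
So \eqref{onestep} is at most $C\delta(e^{-\delta^2/84}+e^{-cp})=o(1/n)$. Summing over at most
$n$ changes of sign proves \eqref{tv}.

\emph{Step 4: proof of (a).} For those large $n$ with $\rho_n>n^{-1/2}$, we have
$d-3\ge\sqrt n$. Take $p=d-3$, so that $\alpha\asymp\rho_n$. By \eqref{separation} and
\eqref{tv}, any estimator errs by at least $c\alpha/2$ with probability at least $1/2-o(1)$
under $Q_+$ or $Q_-$, and hence under some $P_{\theta,\pm}$.

For the other $n$, let $X$ be uniform on $[-1,1]$ and $V$ independent standard normal. Take
$\psi=0$, $\beta=0$ and $\mu^TZ=-aX$, with $a=1/5$ or $a=1/5+n^{-1/2}$. Both choices are
admissible. The two sample laws have Kullback--Leibler divergence at most $1/24$, and so total
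variation distance below $1/4$. Here $F_1(x)=\int_{-1}^x\expit(ay)\,dy$ and
$F_0(x)=x+1-F_1(x)$. Thus $\partial F_0/\partial a=-\partial F_1/\partial a>0$ on $(-1,1)$, and
both targets have a positive derivative in $a$. They are separated by $cn^{-1/2}$, and the same
testing argument applies.

\emph{Step 5: proof of (b).} If \eqref{threshold} fails, then along a subsequence we can take
$p=\lfloor cn^{1-1/q}\log n\rfloor\le d-3$ and $\gamma=1/(2q)$ in Steps 1--3. Then
$\sqrt n(\vartheta_--\vartheta_+)\ge c'>0$. Suppose the normal approximation held along every
admissible sequence, with $\sigma\le\bar\sigma$. It would then hold uniformly over the
$P_{\theta,\pm}$. So the mean of $\tanh\{\sqrt n(\hat\vartheta-\vartheta_+)\}$ would tend to zero
under $Q_+$. Under $Q_-$, its lower limit would be at least
\[
\min_{0\le\sigma\le\bar\sigma}E\tanh(c'+\sigma N_0)>0,\qquad N_0\sim N(0,1).
\]
This contradicts \eqref{tv}. \qed

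\subsection{Proof of Proposition \ref{efficient}}

The likelihood factors into the law of $Z$ and a parametric conditional law. The tangent space
therefore consists of the functions $f(Z)+a^TS$ with $Ef=0$ and $Ef^2<\infty$. Take a smooth
submodel with such a score and with $f$ bounded. The linearizations of Section~\ref{S4},
applied to $F_0$ and $F_1$ along this submodel, show that the target has derivative
\[
E[\{m_0w_1+(1-m_0)w_0\}f]+v^Ta=E\{\varphi\,(f+a^TS)\}.
\]
Since $\varphi$ lies in the tangent space, it is the efficient influence function.

In our notation, the variance in Theorem~2 of \citet{HYL} is that of
\[
\varphi^*=gw_1+(1-g)w_0+E\{(w_1-w_0)\,\partial g/\partial\eta\}^TJ^{-1}S .
\]
Differentiating the identity $m=E(g\mid Z)$ in $\eta$ gives
\[
D_Z^T\dot m_0=E(\partial g/\partial\eta\mid Z)+E\{(g-m_0)S\mid Z\}.
\]
With $\Delta=(g-m_0)(w_1-w_0)$, it follows that
$\varphi^*-\varphi=\Delta-E(\Delta S)^TJ^{-1}S$. This residual is orthogonal to $S$ and to all
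functions of $Z$, and hence to $\varphi$. The variance formula follows.

If $\beta\ne0$, then $g-m_0$ is continuous in $x$ and never zero. For $ROC(s)$, the function
$w_1-w_0$ jumps at $\xi_{1-s}$, while $a^TS$ is continuous in $x$ for each $(V,R,RY)$. Under the
density condition, $\Delta=a^TS$ therefore cannot hold almost surely. \qed

\begin{thebibliography}{99}\small
\bibitem[Beppu et al.(2022)]{BCMI} Beppu, K., Choi, J., Morikawa, K., and Im, J. (2022).
Identification enhanced generalised linear model estimation with nonignorable missing
outcomes. arXiv:2204.10508.
\bibitem[Cai and Low(2011)]{CL} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses,
Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.},
39:1012--1041.
\bibitem[Carroll and Hall(1988)]{CH} Carroll, R. J. and Hall, P. (1988). Optimal rates of
convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83:1184--1186.
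\bibitem[Chang and Kuchibhotla(2026)]{CK} Chang, W. and Kuchibhotla, A. K. (2026). Sharp
debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator
theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
volume 1, pages 317--366.
\bibitem[Diakonikolas et al.(2017)]{DKS} Diakonikolas, I., Kane, D. M., and Stewart, A. (2017).
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian
mixtures. In \emph{Proc. 58th FOCS}, pages 73--84.
\bibitem[Hu et al.(2024)]{HYL} Hu, D., Yu, T., and Li, P. (2024). Receiver operating
characteristic curve analysis with non-ignorable missing disease status. arXiv:2411.17402.
\bibitem[Koltchinskii and Li(2023)]{KL} Koltchinskii, V. and Li, M. (2023). Functional
estimation in high-dimensional and infinite-dimensional models. arXiv preprint.
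\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On
estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields},
113:221--253.
\bibitem[Lin et al.(2024)]{Lin} Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M. J. (2024).
When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators.
arXiv:2411.02909.
\bibitem[Liu and Zhou(2010)]{LZ} Liu, D. and Zhou, X.-H. (2010). A model for adjusting for
nonignorable verification bias in estimation of the ROC curve and its area with
likelihood-based approach. \emph{Biometrics}, 66:1119--1128.
\bibitem[Liu et al.(2022)]{LLQ} Liu, Y., Li, P., and Qin, J. (2022).
Full-semiparametric-likelihood-based inference for non-ignorable missing data.
\emph{Statist. Sinica}, 32:271--292.
\bibitem[Maurer(2016)]{Mau} Maurer, A. (2016). A vector-contraction inequality for Rademacher
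complexities. In \emph{Algorithmic Learning Theory}, pages 3--17.
\bibitem[Morikawa and Kim(2021)]{MK} Morikawa, K. and Kim, J. K. (2021). Semiparametric optimal
estimation with nonignorable nonresponse data. \emph{Ann. Statist.}, 49:2991--3014.
\bibitem[Portnoy(1988)]{Por} Portnoy, S. (1988). Asymptotic behavior of likelihood methods for
exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.},
16:356--366.
\bibitem[Ramshaw(1989)]{Ram} Ramshaw, L. (1989). Blossoms are polar forms.
\emph{Comput. Aided Geom. Design}, 6:323--358.
\bibitem[Robins et al.(2008)]{Rob} Robins, J., Li, L., Tchetgen, E., and van der Vaart, A.
(2008). Higher order influence functions and minimax estimation of nonlinear functionals.
\emph{IMS Collections}, 2:335--421.
\bibitem[Schick(1986)]{Sch} Schick, A. (1986). On asymptotically efficient estimation in
semiparametric models. \emph{Ann. Statist.}, 14:1139--1151.
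\bibitem[Tropp(2012)]{Tro} Tropp, J. A. (2012). User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.}, 12:389--434.
\bibitem[van der Vaart and Wellner(1996)]{VW} van der Vaart, A. W. and Wellner, J. A. (1996).
\emph{Weak Convergence and Empirical Processes}. Springer.
\bibitem[Watson(1944)]{Wat} Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel
Functions}, 2nd edition. Cambridge University Press.
\bibitem[Wu and Yang(2016)]{WY} Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation
on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory},
62:3702--3720.
\bibitem[Yu et al.(2018)]{YKP} Yu, W., Kim, J. K., and Park, T. (2018). Estimation of area under
the ROC curve under nonignorable verification bias. \emph{Statist. Sinica}, 28:2149--2166.
\end{thebibliography}

\end{document}
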